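# The Critical Admissibility Tolerance of Kalman Filters with Inexact Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kalman filter that computes its gain approximately incurs a defect relative to the exact gain for its current covariance. We determine how large these defects may be if the covariance is to remain bounded for all time. For any compact set of defects, boundedness holds exactly when an explicit, noise-free transport of subspaces contracts volume in every dimension. Norm-bounded defects therefore have a critical tolerance that depends only on the transition and observation matrices. A semidefinite program bounds this tolerance from below for every detectable model. With one scalar measurement, the bound is correct to within the factor $\sqrt{\mathrm e}<1.65$ in every state dimension. With two scalar measurements, approximating the tolerance within $2^{n^c}$ is NP-hard for every fixed $c$, where $n$ is the state dimension, even for observable nilpotent models.

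## I. Introduction

A Kalman filter that recomputes its gain online solves a linear system at every update, and a truncated solve affects all later covariances. Ji *et al.* [1] measure the solve error from the exact gain for the covariance that the filter currently holds. They call a gain admissible when this defect has Frobenius norm at most a tolerance $\delta$. The center of the admissible ball thus moves in response to earlier errors. Their finite-horizon expansion exposes two competing effects: a larger covariance amplifies the next defect, while the updated center removes part of the excess. We ask how this competition ends. *Which tolerances can a filter sustain indefinitely, and can the threshold be computed?*

Several lines of work bear on this question. The closest result is the sufficient condition
$$
\delta<\frac{\sqrt{1-\rho_\Phi^2}}{\|HF\|}\tag{1}
$$
of Ref. [1], Appendix B. Here $F$ and $H$ are the transition and observation matrices, and every reference closed-loop matrix must have norm at most $\rho_\Phi<1$. Resilient filter design treats perturbations of a nominal gain [2]. In the dual regulator problem, value and policy iteration tolerate sufficiently small model or evaluation errors [3–5]. A single constant defect gives a Riccati equation with multiplicative noise, a class for which thresholds and their relation to poles and zeros are well studied [6–8]. Thresholds also arise under random measurement loss [9]. These results do not locate the boundary for arbitrary time-varying defects about a moving center.

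We make three contributions. First, we give a necessary and sufficient condition for bounded covariance, valid in all dimensions and for any compact defect set. It resembles a joint spectral radius condition, but it involves volumes, and the map applied to a subspace depends on how that subspace meets $\ker H$. Second, we give a semidefinite bound that contains Eq. (1) and is within $\sqrt{\mathrm e}$ of the threshold for one measurement. General guarantees for semidefinite bounds on joint spectral radii deteriorate with the dimension or the number of matrices [10,11], whereas this factor is universal. Third, we show that a second measurement makes even very coarse approximation NP-hard. Earlier hardness results concern a choice among prescribed matrices or sensors [12,13]. Here the two sensors are fixed and the only uncertainty is a Euclidean ball.

Section II defines the recursion and Sec. III states the exact criterion. Section IV treats computation, Sec. V gives exactly solvable models, and Sec. VI concludes. Proofs are collected in the Appendixes.

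## II. Inexact Gains and Safe Tolerances

### A. Implemented recursion

Consider $x_{k+1}=Fx_k+w_k$ and $y_k=Hx_k+v_k$, with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The noises are independent and centered, with covariances $Q_k$ and $R_k$. An unmarked matrix norm is the spectral norm.

**Assumption 1.** The pair $(F,H)$ is detectable, $HF\ne0$, and $c_-I\preceq Q_k,R_k\preceq c_+I$ for constants $0<c_-\le c_+$.

Let $P_k$ be the implemented prediction covariance, with $P_0\succeq0$ arbitrary. The innovation covariance, exact local gain, and exact local posterior covariance are
$$
S_k=HP_kH^{\mathsf T}+R_k,\qquad K_k^{\rm loc}=P_kH^{\mathsf T}S_k^{-1},\qquad U_k=P_k-K_k^{\rm loc}HP_k .
$$
Executing the gain $K_k^{\rm loc}+E_k$ in the Joseph covariance update gives [1]
$$
P_{k+1}=F\bigl(U_k+E_kS_kE_k^{\mathsf T}\bigr)F^{\mathsf T}+Q_k .\tag{2}
$$

### B. Local admissibility and residual acceptance

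A nonempty compact set $\mathcal E\subset\mathbb R^{n\times m}$ is *safe* if $\sup_k\|P_k\|<\infty$ for every sequence of defects $E_k\in\mathcal E$. A tolerance $\delta$ is safe if the ball $\{\|E\|_F\le\delta\}$ is safe.

Reference [1] certifies admissibility by bounding the residual $E_kS_k$ of the gain equation. Over long horizons this is a much stronger requirement.

**Proposition 1 (Bounded residuals).** If $\sup_k\|E_kS_k\|_F<\infty$, then $\sup_k\|P_k\|<\infty$.

*Proof.* See Appendix D.

The certified policies of Ref. [1] therefore keep the covariance bounded at every tolerance. The threshold studied below concerns admissibility itself, which is the property used there to define harmless and repairable defects.

## III. Exact Criterion for Bounded Covariance

### A. Subspace transport

A nonzero $\xi\in\wedge^r\mathbb R^n$ is *decomposable* if it is the wedge product of a basis of an $r$-dimensional subspace $V$, called its span. Its norm $|\xi|$ is the volume of that basis. Let $j=\dim HV$. We call a factorization $\xi=x_1\wedge\dots\wedge x_r$ *adapted* if $x_{j+1},\dots,x_r$ span $V\cap\ker H$. Define
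$$
\Theta_E\xi:=FEHx_1\wedge\dots\wedge FEHx_j\wedge Fx_{j+1}\wedge\dots\wedge Fx_r,\qquad \Theta_E0:=0 .\tag{3}
$$
Two adapted bases of $\xi$ differ by a block-triangular matrix of determinant one, and $H$ annihilates the off-diagonal contribution. Hence $\Theta_E$ is well defined. It is homogeneous, but in general neither linear nor continuous.

Equation (3) describes a very large error supported on $V$. The exact gain removes the directions that the sensors see, the defect reinjects their measured values, and the unseen directions survive.

Set
$$
v_{r,T}:=\sup|\Theta_{E_T}\cdots\Theta_{E_1}\xi|,\qquad
\varrho(\mathcal E):=\max_{1\le r\le n}\ \inf_{T\ge1}v_{r,T}^{1/T},\tag{4}
$$
where the supremum is over unit decomposable $\xi\in\wedge^r\mathbb R^n$ and $E_k\in\mathcal E$. The numbers $v_{r,T}$ are finite and submultiplicative in $T$, so each infimum is also a limit. We write $\varrho(\delta)$ when $\mathcal E$ is the ball of radius $\delta$.

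### B. Volume criterion and critical tolerance

**Theorem 1 (Exact volume criterion).** The set $\mathcal E$ is safe if and only if $\varrho(\mathcal E)<1$. More precisely:

1. If $\varrho(\mathcal E)<1$, there are $C<\infty$ and $\theta<1$ such that $\|P_k\|\le C(1+\theta^k\|P_0\|^n)$ for all $k$, all $P_0$, and all defect sequences in $\mathcal E$.
2. If $\varrho(\mathcal E)\ge1$, there is one defect sequence in $\mathcal E$ for which $P_k$ is unbounded for every $P_0$ and every noise schedule satisfying Assumption 1.

**Corollary 1 (Critical tolerance).** There is a number $\delta_{\rm crit}\in(0,\|HF\|^{-1}]$, depending only on $(F,H)$, such that $\delta$ is safe exactly when $\delta<\delta_{\rm crit}$.

*Proof.* See Appendix A for both statements.

The difficult direction is sufficiency. The eigenvalues of a large covariance may occupy many scales, and a weakly observed direction may be only partly removed. The proof shows that these intermediate cases cannot sustain growth when Eq. (3) contracts.

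Theorem 1 also applies after repair: one takes $\mathcal E$ to be the closure of the bounded set of defects that a correction rule can leave.

## IV. Computing the Critical Tolerance

### A. Semidefinite bound and one measurement

Define, over symmetric $n\times n$ matrices $Z$ and scalars $g$,
$$
\gamma:=\inf\bigl\{g:\ Z\succeq H^{\mathsf T}H,\ \ F^{\mathsf T}ZF\preceq gI,\ \ x^{\mathsf T}(Z-F^{\mathsf T}ZF)x\ge0\ \text{ for all }x\in\ker H\bigr\}.\tag{5}
$$

**Theorem 2 (Dimension-free approximation).** We have $0<\gamma<\infty$ and $\delta_{\rm crit}\ge\gamma^{-1/2}$. If $m=1$, then
$$
\gamma^{-1/2}\le\delta_{\rm crit}\le\sqrt{\mathrm e}\,\gamma^{-1/2}.\tag{6}
$$

*Proof.* See Appendix B.

The lower bound contains Eq. (1). Indeed, suppose some gain $K$ satisfies $\|(I-KH)F\|\le\rho_\Phi<1$. Then
$$
g=\frac{\|HF\|^2}{1-\rho_\Phi^2},\qquad Z=H^{\mathsf T}H+g(I-KH)^{\mathsf T}(I-KH)
$$
is feasible in Eq. (5).

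For the upper bound we sample defects from a dual solution and apply Gurvits's van der Waerden inequality for mixed discriminants [14]. Rounding of this kind is familiar from determinant maximization [15]. The link to filtering is an identity that expresses traces of the subspace transport as a single cyclic determinant.

### B. Hardness with two measurements

**Theorem 3 (Inapproximability).** Fix an integer $c\ge1$. Given rational $F\in\mathbb R^{n\times n}$ and $H\in\mathbb R^{2\times n}$, it is NP-hard to distinguish
$$
\delta_{\rm crit}\le1\qquad\text{from}\qquad\delta_{\rm crit}>2^{n^c}.
$$
This holds even when $F$ is nilpotent and $(F,H)$ is observable.

*Proof.* See Appendix C.

In the construction, the second sensor has a very small coefficient. It removes large errors but reinjects almost nothing. Sustained growth therefore requires the two sensors to see only one direction of the error subspace at each step. This forces a polynomial factorization that encodes an exact cover. The main work is to show that time-varying defects cannot avoid the factorization.

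## V. Exactly Solvable Models

**Proposition 2 (Closed forms).** If $F\ker H\subseteq\ker H$, and in particular if $H$ has full column rank, then $\delta_{\rm crit}=\|HF\|^{-1}$. If $n=2$ and $m=1$, then
$$
\delta_{\rm crit}=\frac1{\max\{\|HF\|,\ |\det F|\,\|H\|\}} .\tag{7}
$$

*Proof.* See Appendix D.

The second term in Eq. (7) is the growth rate of area. For example, let $F$ be $a>1$ times a rotation through an angle in $(0,\pi)$, and let $H=(1,0)$. Then $\delta_{\rm crit}=a^{-2}$, although the one-step amplification $\|HF\|$ is only $a$.

A delay line shows the benefit of the moving center. Let $n\ge3$, $Fe_1=0$, $Fe_{i+1}=e_i$, and $H=e_1^{\mathsf T}$. The pair $Z=I$, $g=1$ is feasible and $\|HF\|=1$, so $\delta_{\rm crit}=1$ for every $n$. Equation (1) does not apply, because $(I-KH)Fe_3=e_2$ for every $K$.

Now center the errors on the fixed steady-state gain $K^\star$ for $Q=I$ and $R=1$, which satisfies $FK^\star=0$. The offset $E=-(0,1,\dots,1)^{\mathsf T}/(n-1)$ makes every column of $F[I-(K^\star+E)H]$ sum to one. An error of norm $(n-1)^{-1/2}$ about the fixed gain therefore already gives an unbounded covariance.

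## VI. Discussion and Conclusions

Local admissibility keeps the covariance bounded exactly up to a threshold set by the geometry of $(F,H)$. The noise levels affect the size of the covariance but not the threshold. With one measurement, a semidefinite program locates the threshold within a universal factor. With two, no polynomial-time rule can always select a safe tolerance close to it unless $\mathrm P=\mathrm{NP}$. This gives a further reason to certify residuals, since Proposition 1 requires no knowledge of the threshold.

The results concern worst-case defects, and a particular solver may remain stable above $\delta_{\rm crit}$. The constants in Theorem 1 come from compactness and are not explicit. Its first part extends to singular $Q_k$ by monotonicity, while its second part uses $Q_k\succeq c_-I$. We do not know whether $\sqrt{\mathrm e}$ is the best constant in Eq. (6), or whether hardness persists for well-conditioned models.

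## Appendix A: Proof of the Volume Criterion

Dividing all covariances by $c_-$, we assume $Q_k\succeq I$. Thus $P_k\succeq I$ for $k\ge1$.

### 1. Divergence when $\varrho\ge1$

Write $P=XX^{\mathsf T}$ with $X$ of full column rank. After multiplying $X$ on the right by an orthogonal matrix, we have $X=[X_1,X_2]$ with $HX_1$ injective and $HX_2=0$. The least matrix of the form $(I-KH)P(I-KH)^{\mathsf T}$ is then $U^0(P)=X_2X_2^{\mathsf T}$. Hence
$$
\mathcal T_E(P):=F\bigl[U^0(P)+EHPH^{\mathsf T}E^{\mathsf T}\bigr]F^{\mathsf T}
$$
is monotone and positively homogeneous. It sends the factor $X$ to $[FEHX_1,FX_2]$, so it acts on the wedge of the columns as $\pm\Theta_E$.

If $\varrho\ge1$, some $r$ has $v_{r,T}\ge1$ for all $T$. For each $T$, choose a block of $T$ defects that carries some unit decomposable $r$-vector to norm at least $1/2$. Concatenate these blocks, starting at time $1$.

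Suppose $P_k\preceq\bar pI$ for all $k$. Then
$$
P_{k+1}\succeq\mathcal T_{E_k}(P_k)+I\succeq(1+1/\bar p)\,\mathcal T_{E_k}(P_k).
$$
At the start of a block, $P_k\succeq XX^{\mathsf T}$ for every $X$ with orthonormal columns. At the end of the block of length $T$ we therefore have $\bar p\ge(1+1/\bar p)^T/4$. This fails for large $T$, proving part 2.

### 2. One step across a spectral gap

Let $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues, and put $D_s=\lambda_1\cdots\lambda_s$ and $D_0=1$. For an $n\times n$ matrix $P\succeq I$, use the convention $\lambda_{n+1}(P)=1$. Constants in this subsection depend only on $F,H,\mathcal E,c_\pm$.

Consider one step $P\mapsto P^+$ of Eq. (2) with $P\succeq I$, and set
$$
W=U\oplus S,\qquad G=\begin{pmatrix}I\\H\end{pmatrix},\qquad \Sigma=GPG^{\mathsf T}+(0\oplus R),\qquad G_E=[F,\ FE].
$$
Then $P^+=G_EWG_E^{\mathsf T}+Q$. For every block-diagonal matrix $Y=Y_1\oplus Y_2$ with row blocks of sizes $n$ and $m$,
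$$
\det(Y^{\mathsf T}WY)\le\det(Y^{\mathsf T}\Sigma Y).\tag{A1}
$$
To see this, let $(x,y)$ be Gaussian with covariance $\Sigma$. The right side equals $\det(Y_2^{\mathsf T}SY_2)\det\operatorname{Cov}(Y_1^{\mathsf T}x\mid Y_2^{\mathsf T}y)$. Conditioning on all of $y$ reduces the last covariance to $Y_1^{\mathsf T}UY_1$.

Taking eigenvectors of $U$ and $S$ in Eq. (A1) gives
$$
D_s(W)\le D_s(\Sigma)\le CD_s(P),\qquad s\le n+1 .\tag{A2}
$$
Since $Q$ and $R$ are bounded, expansion of minors gives, for $1\le s\le n$,
$$
\wedge^sP^+=\wedge^s(G_EWG_E^{\mathsf T})+O(D_{s-1}(P)),\qquad
\wedge^s\Sigma=\wedge^s(GPG^{\mathsf T})+O(D_{s-1}(P)).\tag{A3}
$$
In particular, there is $C_1\ge1$ such that
$$
D_s(P^+)\le C_1D_s(P).\tag{A4}
$$

**Lemma 1.** Consider a sequence of such steps along which the defects converge to $E$, $\lambda_r(P)/\lambda_{r+1}(P)\to\infty$, and
$$
\frac{\wedge^rP}{D_r(P)}\to\xi\xi^{\mathsf T},\qquad\frac{\wedge^rP^+}{D_r(P)}\to\eta\eta^{\mathsf T}\ne0,
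$$
with $\xi$ decomposable. Then $\eta=t\,\Theta_E\xi$ for some $|t|\le1$.

*Proof.* We pass to subsequences freely. Since $D_{r-1}(P)=o(D_r(P))$, Eqs. (A2) and (A3) give $D_r(W)/D_r(P)\to w\in(0,\infty)$. By Eq. (A2), $\lambda_r(W)$ is then at least a constant multiple of $\lambda_r(P)$, and $\lambda_{r+1}(W)=O(\lambda_{r+1}(P))$. So $W$ also has a diverging gap at index $r$.

Choose the top $r$ eigenvectors of $W$ within its two summands. We may assume that $r-i$ of them belong to $U$, that $i$ belong to $S$, and that all converge. Let $a$ and $b$ be the wedges of the two groups of limits, an empty wedge being $1$. Then
$$
\wedge^rW/D_r(P)\to w\,(a\wedge b)(a\wedge b)^{\mathsf T}.\tag{A5}
$$
Because $HUH^{\mathsf T}\preceq R$ and $\lambda_r(W)\to\infty$, the span of $a$ lies in $\ker H$. The limit of Eq. (A1) is
$$
\sqrt w\,|\langle\alpha,a\rangle\langle\beta,b\rangle|\le|\langle\alpha\wedge H^{\mathsf T}\beta,\xi\rangle|\tag{A6}
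$$
for decomposable $\alpha\in\wedge^{r-i}\mathbb R^n$ and $\beta\in\wedge^i\mathbb R^m$, where $H^{\mathsf T}$ acts on each factor of $\beta$.

We use the following fact twice. If $u'$ is decomposable and $|\langle\alpha,u\rangle|\le|\langle\alpha,u'\rangle|$ for all decomposable $\alpha$, then $u=tu'$ with $|t|\le1$. This follows by completing $u'$ to an orthogonal basis of decomposable vectors.

Let $V$ be the span of $\xi$, and take $\beta=b$ in Eq. (A6). The right side is $|\langle\alpha,a'\rangle|$, where $a'$ is the contraction of $\xi$ with $H^{\mathsf T}b$. Taking $\alpha=a$ shows that $a'\ne0$. Thus $a'$ is decomposable and spans the part of $V$ annihilated by the factors of $H^{\mathsf T}b$. This part contains $V\cap\ker H$. By the fact above, $a$ is parallel to $a'$. Its span is therefore exactly $V\cap\ker H$, and $i=j$.

Write $\xi=\pm x_1\wedge\dots\wedge x_j\wedge a$ with orthonormal factors, and take $\alpha=a$. The same fact gives $\sqrt w\,b=t\,Hx_1\wedge\dots\wedge Hx_j$ with $|t|\le1$. Equations (A3) and (A5) finish the proof. ∎

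### 3. Boundedness when $\varrho<1$

Fix $T$ with $v_{r,T}\le1/2$ for all $r$. For $L\ge1$ and $P\succeq I$, define
$$
\psi_r(P)=\prod_{i=1}^r\frac{\lambda_i(P)}{L^{\,n+1-i}},\qquad \Psi(P)=\max_{0\le r\le n}\psi_r(P),
$$
with $\psi_0=1$. These weights force a spectral gap at any nearly maximizing index $r\ge1$. The device is modeled on the weighted covolume functions of homogeneous dynamics [16].

We claim that, for some $L$, every $T$-step segment starting from any $P_0\succeq I$ satisfies
$$
\Psi(P_T)\le\max\{1,\Psi(P_0)/2\}.\tag{A7}
$$
Otherwise there are violating segments with $L\to\infty$. Along a subsequence, $\Psi(P_T)=\psi_r(P_T)$ for a fixed $r\ge1$. For $0\le k\le T$, Eq. (A4) gives
$$
\psi_r(P_k)\ge C_1^{k-T}\Psi(P_T)\ge\tfrac12C_1^{k-T}\Psi(P_0)\ge c\,\Psi(P_k),\qquad c:=\tfrac12C_1^{-T}.
$$
Comparison with the neighboring indices yields
$$
\lambda_r(P_k)\ge cL^{n+1-r},\qquad \lambda_{r+1}(P_k)\le c^{-1}L^{n-r},
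$$
the latter also for $r=n$ by our convention. Every $P_k$ therefore has a diverging gap at $r$. The ratios $D_r(P_k)/D_r(P_0)$ lie in $[c,C_1^T]$.

Along a further subsequence, the defects converge and $\wedge^rP_k/D_r(P_0)\to\eta_k\eta_k^{\mathsf T}$. Each $\eta_k$ is nonzero and decomposable, and $|\eta_0|=1$. Applying Lemma 1 at each step gives $|\eta_T|\le v_{r,T}\le1/2$. But
$$
\frac{D_r(P_T)}{D_r(P_0)}\ge\frac{\Psi(P_T)}{\Psi(P_0)}>\frac12,
$$
so $|\eta_T|^2\ge1/2$. This contradiction proves Eq. (A7).

Now iterate Eq. (A7) from time $1$, using Eq. (A4) at intermediate times. The bounds $L^{-n}\|P\|\le\Psi(P)\le\|P\|^n$ and $\|P_1\|=O(1+\|P_0\|)$ give part 1 of Theorem 1. ∎

### 4. Critical tolerance

For $t\ge1$, Eq. (3) gives $\varrho(\delta)\le\varrho(t\delta)\le t^m\varrho(\delta)$. Thus $\varrho$ is nondecreasing and continuous on $(0,\infty)$. It is below one for small $\delta$ by Appendix B 1.

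Choose unit vectors with $HFu=\|HF\|v$, and let $E=\delta uv^{\mathsf T}$. Then $\Theta_E(Fu)=\delta\|HF\|\,Fu$, so $\varrho(\delta)\ge\delta\|HF\|$. Corollary 1 follows with $\delta_{\rm crit}=\min\{\delta:\varrho(\delta)\ge1\}$. ∎

## Appendix B: Proof of the Semidefinite Approximation

### 1. Lower bound

By detectability, some $F-LH$ is Schur stable. Its Lyapunov equation provides $Z_0\succ0$ with $Z_0-F^{\mathsf T}Z_0F$ positive definite on $\ker H$. A large multiple of $Z_0$, together with a large $g$, is strictly feasible in Eq. (5). Hence $\|HF\|^2\le\gamma<\infty$.

Suppose $\delta^2\gamma<1$. Adding a small multiple of $Z_0$ to a nearly optimal point gives a strictly feasible $(Z,g)$ with $\delta^2g<1$. In the norm $|x|_Z^2=x^{\mathsf T}Zx$, there is then $\theta<1$ such that
$$
|Fx|_Z\le\theta|x|_Z\quad(x\in\ker H),\qquad |FEHx|_Z\le\sqrt g\,\delta|Hx|\le\theta|x|_Z\quad(x\in\mathbb R^n).
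$$
Hadamard's inequality, applied to a $Z$-orthogonal adapted basis, gives $|\Theta_E\xi|_Z\le\theta^r|\xi|_Z$. Thus $\varrho(\delta)<1$.

### 2. Dual spectral density

Let $m=1$. Strict feasibility implies that the dual of Eq. (5) attains the value $\gamma$. So there are $X,Y_0,Y\succeq0$ with
$$
\operatorname{tr}X=1,\qquad HY_0=0,\qquad F(X+Y_0)F^{\mathsf T}=Y_0+Y,\qquad HYH^{\mathsf T}=\gamma .
$$
Put $a(z)=\det(I-zF)$ and $o(z)=H\operatorname{adj}(I-zF)$, so that $z\,oF=o-aH$. On $|z|=1$ this gives $oFY_0F^{\mathsf T}o^*=oY_0o^*$. By the Cauchy–Schwarz inequality,
$$
oFXF^{\mathsf T}o^*=oYo^*\ge|q(z)|^2\quad(|z|=1),\qquad q(z):=\frac{o(z)YH^{\mathsf T}}{\sqrt\gamma}.\tag{B1}
$$
Here $q$ is a polynomial with $q(0)=\sqrt\gamma$.

Fix $T$. Define $\mathsf C$ on $\mathbb C^T$ by $\mathsf Ce_k=e_{k+1}$ for $k<T$ and $\mathsf Ce_T=\zeta e_1$. Then $\det q(\mathsf C)$ is a polynomial in $\zeta$ with value $\gamma^{T/2}$ at zero. By the maximum principle we can choose $|\zeta|=1$ with
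$$
|\det q(\mathsf C)|^2\ge\gamma^T .\tag{B2}
$$
For this choice, $\mathsf C$ is unitary.

### 3. Cyclic determinant identity

Let $E_1,\dots,E_T\in\mathbb R^n$ have norm at most $\delta$, and put $M_k=F+s_kFE_kH$. We compute in two ways the coefficient of $s_1\cdots s_T$ in
$$
\Delta(s):=\det(I-\zeta M_T\cdots M_1).
$$

First, $FEH$ has rank at most one, so $\wedge^r(F+sFEH)=\wedge^rF+s\,\Xi_E^{(r)}$ for a linear map $\Xi^{(r)}_E$. An adapted factorization shows that $\Xi^{(r)}_E\xi=\Theta_E\xi$ if $j=1$, and that $\Xi^{(r)}_E\xi=0$ if $j=0$. The coefficient is
$$
\sum_{r=1}^n(-\zeta)^r\operatorname{tr}\bigl(\Xi^{(r)}_{E_T}\cdots\Xi^{(r)}_{E_1}\bigr).
$$
Evaluating the traces on coordinate wedges bounds its modulus by $2^n\max_rv_{r,T}$.

Second, the block-cyclic determinant formula gives
$$
\Delta(s)=\det\Bigl[I-\mathsf C\otimes F-\sum_ks_k(\mathsf Ce_k\otimes FE_k)(e_k^{\mathsf T}\otimes H)\Bigr].
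$$
Apply the matrix determinant lemma and use $\det(I-\mathsf C\otimes F)=\det a(\mathsf C)$. The coefficient equals $(-1)^T\det[w_1,\dots,w_T]$, where
$$
w_k=p_{E_k}(\mathsf C)e_k,\qquad p_E(z)=z\,o(z)FE .
$$
This calculation is valid for small $\zeta$. Both sides are polynomials in $\zeta$, so the identity holds for all $\zeta$. Therefore
$$
|\det[w_1,\dots,w_T]|\le2^n\max_rv_{r,T}.\tag{B3}
$$

### 4. Random defects

The mixed discriminant of $T\times T$ matrices $A_1,\dots,A_T$ is
$$
D(A_1,\dots,A_T)=\partial_{t_1}\cdots\partial_{t_T}\det\sum_kt_kA_k .
$$
Gurvits's theorem [14, Theorem 4.1] states that $D\ge T!/T^T$ if the $A_k$ are Hermitian positive semidefinite, have trace one, and sum to $I$.

Draw the $E_k$ independently, each equal to $\delta$ times a vector from an orthonormal eigenbasis of $X$, with probability given by its eigenvalue. Then $\mathbb E\,E_kE_k^{\mathsf T}=\delta^2X$. Put $A_k=\mathbb E\,w_kw_k^*$. Multilinearity gives
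$$
\mathbb E|\det[w_1,\dots,w_T]|^2=D(A_1,\dots,A_T).
$$

We have $A_{k+1}=\mathsf CA_k\mathsf C^*$. The sum $\bar A=\sum_kA_k=\mathbb E\,p_E(\mathsf C)p_E(\mathsf C)^*$ commutes with $\mathsf C$, and Eqs. (B1) and (B2) give $\det\bar A\ge(\delta^2\gamma)^T$. The matrices $\bar A^{-1/2}A_k\bar A^{-1/2}$ sum to $I$ and have equal traces, so Gurvits's theorem applies to them. With Eq. (B3),
$$
4^n\max_rv_{r,T}^2\ge\frac{T!}{T^T}\det\bar A\ge(\delta^2\gamma/\mathrm e)^T .
$$
Letting $T\to\infty$ gives $\varrho(\delta)\ge\delta\sqrt{\gamma/\mathrm e}$, which proves Eq. (6). ∎

## Appendix C: Proof of Inapproximability

### 1. Construction

We reduce from Exact Cover by 3-Sets, using its standard encoding as a subset product [17]. The use of a prescribed polynomial coefficient to encode a subset constraint follows Ref. [18].

Take a ground set of $3\kappa$ elements and $N>\kappa\ge1$ distinct triples. Assign the first $3\kappa$ primes to the elements, and let $\Pi$ be their product. Let $\nu_i$ be the product of the primes in triple $i$. The $\nu_i$ are distinct, and $b=\max_i\nu_i$ is polynomially bounded. Write $\nu_I=\prod_{i\in I}\nu_i$. An exact cover exists if and only if $\nu_I=\Pi$ for some $I$ with $|I|=\kappa$. Put
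$$
p(z)=\prod_{i=1}^N(z-\nu_i),\qquad g_0=\bigl(z^\kappa+(-1)^\kappa\Pi,\ p\bigr).
$$

In this appendix, $|\cdot|$ denotes the Euclidean norm of polynomial coefficients and the induced norm on wedges. Choose the following parameters in order:

- $n=\kappa+N+4$, $\delta_0=(2b)^N$, and $\delta=2^{n^c}\delta_0$.
- $C_0=\lceil|g_0|\rceil+2$, $\mu=C_0\delta$, and $\theta=b^{-N}/10$.
- A positive integer $h=O(bN^2\log b)$ with $2^Nb^{N^2+N}N!\,\mathrm e^{-h/(2b)}\le\theta$.
- $M=8Nb^2h+(N+1)^2+5N$ and $A=4\mu^{M+1}$.
- $\epsilon=A^{-c_1M^2}$, where $c_1$ is a sufficiently large absolute integer.

The integer $M$ is polynomially bounded, so all these numbers have polynomial bit length.

States are pairs of polynomials $f=(f_1,f_2)$ of degrees at most $\kappa+1$ and $N+1$. Define
$$
Ff=A\,\frac{f-f(0)}z,\qquad Hf=\bigl(A^{-\kappa-1}f_1(0),\ A^{-N-3}f_2(0)\bigr).
$$
The pair is observable and $F$ is nilpotent. The range $\mathcal X$ of $F$ consists of the pairs of degrees at most $\kappa$ and $N$.

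The reduction outputs $F$ and $H$ in the basis
$$
(1,0),\quad(0,1),\quad zg_0,\quad z(z^i,0)\ \ (0<i<\kappa),\quad \epsilon z(1,0),\quad \epsilon z(0,z^i)\ \ (0\le i\le N).
$$
Defect norms are measured in these coordinates. If the coordinate vector of a state $w$ has norm at most one, then $g=Fw/A$ satisfies
$$
g=u\,g_0+\Bigl(\sum_{0<i<\kappa}u_iz^i,\ 0\Bigr)+\epsilon g',\qquad |g'|\le1,\qquad |g|\le C_0,\tag{C1}
$$
where $u$ is the coefficient of $z^\kappa$ in the first component of $g$.

We show that $\delta_{\rm crit}\le\delta_0$ if a cover exists and that $\delta_{\rm crit}>\delta$ otherwise. By Eq. (3), multiplying $H$ by $\delta_0$ divides $\delta_{\rm crit}$ by $\delta_0$. This gives Theorem 3.

### 2. Instances with an exact cover

Suppose $\nu_I=\Pi$, and let $a(z)=\prod_{i\in I}(z-\nu_i)$. The state $w=z(a,p)$ has coordinate norm at most $\delta_0$. Let $E$ have columns $w$ and $0$. Put $x_i=z^i(1,p/a)$ and $\xi=x_0\wedge\dots\wedge x_\kappa$.

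This factorization is adapted, with $j=1$. We have $FEHx_0=A^{-\kappa}(a,p)$ and $Fx_i=Ax_{i-1}$ for $i\ge1$. Since $a$ is monic, $(a,p)$ equals $x_\kappa$ plus a combination of the earlier $x_i$. Thus $\Theta_E\xi=\pm\xi$, and $\varrho(\delta_0)\ge1$.

### 3. A dominant coordinate

**Lemma 2.** Let $\omega\in\wedge^\kappa\mathbb R^N$ be nonzero and decomposable, and put $\omega_I(t)=\omega_I\nu_I^{-t}$. There are an integer $0\le t<8Nb^2h$ and a set $I$ such that
$$
|\omega_J(t)|\le N!\,\mathrm e^{-h/(2b)}|\omega_I(t)|\qquad\text{for all }J\ne I .
$$

*Proof.* Let $I_l$ maximize $|\omega_I(2hl)|$. The numbers $s_l=-\log\nu_{I_l}$ are subgradients of the convex function $\max_I\log|\omega_I(t)|$. They are therefore nondecreasing, and they lie in $[-Nb,0]$. Some $0\le l<4Nb^2$ thus has $s_{l+1}-s_l\le1/(4b)$.

Take $I=I_l$. Every ratio $|\omega_J(t)/\omega_I(t)|$ is at most $\mathrm e^{h/(2b)}$ at both ends of $[2hl,2h(l+1)]$. Suppose $J$ differs from $I$ by one exchange. Then the ratio either vanishes, or its logarithm is affine with slope of modulus at least $1/b$. At the midpoint it is therefore at most $\mathrm e^{-h/(2b)}$.

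Up to sign, these ratios are the entries of the matrix that represents the span of $\omega(t)$ as a graph over the coordinates $I$. All remaining ratios are minors of that matrix, which gives the bound. ∎

### 4. Instances without an exact cover

On $\mathcal X$, introduce the weighted coefficient norm
$$
|f|_A^2=\sum_{i=0}^{\kappa}(A^{i-\kappa}f_{1,i})^2+\sum_{i=0}^N(A^{i-N-1}f_{2,i})^2,\qquad A^{-N-1}|f|\le|f|_A\le|f| .
$$
In this norm, $F$ is an isometry on $\mathcal X\cap\ker H$, and $AH$ has singular values $1$ and $1/A$. For $\|E\|_F\le\delta$, the map $FE/A$ has norm at most $\mu$ in both coefficient norms.

Consider a chain $\xi_{k+1}=\Theta_{E_k}\xi_k$ with $\|E_k\|_F\le\delta$ and spans $V_k\subseteq\mathcal X$. Suppose that
$$
|\xi_M|_A\ge\tfrac12|\xi_0|_A>0 .\tag{C2}
$$
We will produce an exact cover. This suffices, because every chain enters $\mathcal X$ after one step, so the impossibility of Eq. (C2) implies $\varrho(\delta)\le2^{-1/M}<1$.

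*Step 1: exactly one direction is observed.* Let $j_k=\dim HV_k$ and $\chi_k=|\xi_{k+1}|_A/|\xi_k|_A$. For $j_k=0,1,2$, the ratio $\chi_k$ is at most $1$, $\mu$, and $\mu^2/A$, respectively. Equation (C2) then forces
$$
\chi_k\ge\tfrac12\mu^{1-M}=2\mu^2/A\qquad(0\le k<M).
$$
In particular, $j_k\ne2$.

Suppose $j_k=1$. Let $x=(x_1,x_2)$ be the first vector of an adapted basis of $V_k$ that is orthonormal for $|\cdot|_A$. Write $FEHx=\delta|AHx|\,g$, where $g\in V_{k+1}$ has the form (C1). Then
$$
\frac{2\mu^2}A\le\delta\,|AHx|\,|g|_A,
$$
while
$$
|AHx|\le\min\Bigl\{1,\ \frac{|x_1(0)|}{A^{\kappa}}+\frac1A\Bigr\},\qquad |g|_A\le\min\Bigl\{C_0,\ |u|+\frac{C_0}A\Bigr\}.
$$
It follows that
$$
|x_1(0)|\ge1,\qquad |u|\ge1/A .\tag{C3}
$$
Since $\epsilon<1/A$, the first component of $g$ has nonzero constant term, so $j_{k+1}\ne0$. Also $F^{N+1}\mathcal X=0$, so some $k\le N$ has $j_k\ne0$. Hence $j_k=1$ for all $N\le k<M$.

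*Step 2: the dimension is at least $\kappa+1$.* Let $r=\dim V_k$. For $N\le k<M$, Eq. (3) gives $|\xi_{k+1}|\le\mu A^{r-\kappa-1}|\xi_k|$. If $r\le\kappa$, comparison of the two norms yields
$$
|\xi_M|_A\le\mu^MA^{N(N+1)-(M-N)}|\xi_0|_A<\tfrac12|\xi_0|_A,
$$
contrary to Eq. (C2).

*Step 3: the subspaces are graphs.* Put $B=A^{N+1}$. By Eq. (C3), each $V_k$ with $N\le k<M$ contains a vector $y^{(k)}$ with $y_1^{(k)}(0)=1$ and $|y^{(k)}|\le B$. Since $j_k=1$, every $f\in V_k$ can be written as
$$
f=f_1(0)\,y^{(k)}+z\tilde f,\qquad \tilde f\in V_{k+1},\qquad|\tilde f_1|\le2B|f_1| .\tag{C4}
$$
Iterate this $N+1$ times and compare coefficients up to degree $N$. For $N\le k<M-N$, the result is
$$
|f|\le(2B)^{N+1}|f_1|\qquad(f\in V_k).
$$
Thus $f\mapsto f_1$ is injective on $V_k$. By Step 2, it is a bijection onto the polynomials of degree at most $\kappa$.

Define $c_k$ by $(1,c_k)\in V_k$, so that $|c_k|\le(2B)^{N+1}$. For $i\le\kappa$ and $k+i<M-N$, Eq. (C4) shows that the element of $V_k$ with first component $z^i$ is $z^i(1,c_{k+i})$. In particular, $\deg c_{k+\kappa}\le N-\kappa$.

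*Step 4: a time-varying factorization.* For $N<k<M-N-\kappa$, expand the vector $g/u\in V_k$ supplied by the preceding update in this basis. Equations (C1) and (C3) give
$$
\sum_{i=0}^\kappa a_{k,i}\,z^ic_{k+i}\approx p,\qquad a_{k,\kappa}=1,\qquad a_{k,0}\approx(-1)^\kappa\Pi,\qquad |a_{k,i}|\le AC_0,\tag{C5}
$$
with errors at most $\epsilon A$.

From here on, $\approx$ means equality up to $\epsilon A^{O(M^2)}$, with an absolute implied constant. This allowance covers all the operations below. Each factor has size $A^{O(N^2)}$, each determinant has at most $N$ factors, and one recurrence is iterated at most $M$ times with multiplier at most $\Pi\le A$. We choose $c_1$ so that every such error is below $\theta$.

Comparing coefficients of $z^N$ in Eq. (C5) shows that the coefficient of $z^{N-\kappa}$ in $c_k$ is $\approx1$ for $3N\le k<M-N$. For a polynomial $q$, let $\pi(q)=(q(\nu_1),\dots,q(\nu_N))$, and define
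$$
\omega_k=\pi(c_k)\wedge\pi(zc_{k+1})\wedge\dots\wedge\pi(z^{\kappa-1}c_{k+\kappa-1}),\qquad 3N\le k\le M-2N .
$$
The number $\nu_I\omega_{k+1,I}$ is the $I$th coordinate of $\pi(zc_{k+1})\wedge\dots\wedge\pi(z^\kappa c_{k+\kappa})$. Substitute Eq. (C5) in the last factor and use $\pi(p)=0$. Only the term $i=0$ survives, giving
$$
\nu_I\,\omega_{k+1,I}\approx\Pi\,\omega_{k,I}.\tag{C6}
$$

The polynomials defining $\omega_k$ have degree below $N$. Their coefficients of degrees $N-\kappa,\dots,N-1$ form a triangular matrix with determinant $\approx1$. By interpolation and the Cauchy–Binet formula, this determinant equals $\sum_I\ell_I\omega_{k,I}$, where the $\ell_I$ are minors of the inverse Vandermonde matrix.

By Jacobi's complementary minor identity, $|\ell_I|$ is the modulus of the Vandermonde determinant of the nodes outside $I$, divided by that of all the nodes. Hence $b^{-N^2}\le|\ell_I|\le1$. With $\omega=\omega_{3N}$, iteration of Eq. (C6) gives
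$$
\Bigl|\sum_I\ell_I\,\omega_I\,(\Pi/\nu_I)^t-1\Bigr|\le\theta,\qquad t=0,\dots,M-5N .\tag{C7}
$$

*Step 5: extracting the cover.* Equation (C7) shows that $\omega\ne0$. Take $t$ and $I$ from Lemma 2. By the choice of $h$, at both times $t$ and $t+1$ the other terms of the sum total at most $\theta$ times the $I$th term in modulus. Comparing the two times gives
$$
\Bigl|\frac{\Pi}{\nu_I}-1\Bigr|\le\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^2-1\le5\theta<\frac1{\nu_I}.
$$
The integers $\Pi$ and $\nu_I$ are therefore equal, so $I$ is an exact cover. ∎

## Appendix D: Residual Bound and Closed Forms

*Proof of Proposition 1.* If $\|E_kS_k\|_F\le\varepsilon$, then
$$
E_kS_kE_k^{\mathsf T}=(E_kS_k)S_k^{-1}(E_kS_k)^{\mathsf T}\preceq(\varepsilon^2/c_-)I .
$$
Choose $L$ with $F-LH$ Schur stable. Completing the square gives
$$
FU_kF^{\mathsf T}\preceq(F-LH)P_k(F-LH)^{\mathsf T}+LR_kL^{\mathsf T}.
$$
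Thus Eq. (2) is dominated by a stable Lyapunov recursion with bounded forcing. ∎

*Proof of Proposition 2.* If $F\ker H\subseteq\ker H$, then $Z=H^{\mathsf T}H$ and $g=\|HF\|^2$ are feasible in Eq. (5). Theorem 2 and Corollary 1 give the first claim.

Let $n=2$ and $m=1$. For $r=2$, the largest one-step factor in Eq. (3) is $\delta|\det F|\|H\|$, and it can be repeated indefinitely. With Corollary 1, this gives the upper bound in Eq. (7).

For the lower bound it remains to treat $r=1$. After a step with $j=1$, the transported vector has the form $tFE$ with $t$ a scalar. There are three cases.

- If $HFE\ne0$, the next step replaces $t$ by $t\,HFE$.
- If $HFE=0$ but $HF^2E\ne0$, then two steps replace $t$ by $t\,HF^2E$. By the Cayley–Hamilton theorem, this equals $-t\,(\det F)\,HE$.
- If both vanish, the vector is unobservable and decays exponentially by detectability.

Likewise, an initial vector is either observed within two steps or is unobservable. All chains therefore decay at a uniform exponential rate when $\delta\max\{\|HF\|,|\det F|\|H\|\}<1$. ∎

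## References

1. Y. Ji *et al.*, Repairability of inexact solvers in recursive state estimation with machine learning, arXiv:2609.28425 (2026).
2. M. S. Mahmoud, Resilient linear filtering of uncertain systems, Automatica **40**, 1797 (2004).
3. B. Pang and Z.-P. Jiang, Robust reinforcement learning: A case study in linear quadratic regulation, arXiv:2008.11592 (2020).
4. B. Song, C. Wu, and A. Iannelli, Convergence and robustness of value and policy iteration for the linear quadratic regulator, arXiv:2411.04548 (2024).
5. C. Rodríguez, V. Sosa, and J. Becerril, Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule, arXiv:2612.16097 (2026).
6. M. Athans, R. Ku, and S. B. Gershwin, The uncertainty threshold principle, IEEE Trans. Autom. Control **22**, 491 (1977).
7. D. Hinrichsen and A. J. Pritchard, Stability radii of systems with stochastic uncertainty and their optimization by output feedback, SIAM J. Control Optim. **34**, 1972 (1996).
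8. T. Qi, J. Chen, W. Su, and M. Fu, Control under stochastic multiplicative uncertainties: Part I, IEEE Trans. Autom. Control **62**, 1269 (2017).
9. B. Sinopoli *et al.*, Kalman filtering with intermittent observations, IEEE Trans. Autom. Control **49**, 1453 (2004).
10. V. D. Blondel and Y. Nesterov, Computationally efficient approximations of the joint spectral radius, SIAM J. Matrix Anal. Appl. **27**, 256 (2005).
11. P. A. Parrilo and A. Jadbabaie, Approximation of the joint spectral radius using sum of squares, Linear Algebra Appl. **428**, 2385 (2008).
12. J. N. Tsitsiklis and V. D. Blondel, The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate, Math. Control Signals Syst. **10**, 31 (1997).
13. L. Ye, N. Woodford, S. Roy, and S. Sundaram, On the complexity and approximability of optimal sensor selection and attack for Kalman filtering, arXiv:2003.11951 (2020).
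14. L. Gurvits, The van der Waerden conjecture for mixed discriminants, Adv. Math. **200**, 435 (2006); theorem numbering from arXiv:math/0406420.
15. A. Nikolov and M. Singh, Maximizing determinants under partition constraints, in *Proc. 48th ACM Symposium on Theory of Computing* (2016).
16. A. Eskin, G. Margulis, and S. Mozes, Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture, Ann. Math. **147**, 93 (1998).
17. M. R. Garey and D. S. Johnson, *Computers and Intractability* (Freeman, 1979).
18. V. Guruswami and A. Vardy, Maximum-likelihood decoding of Reed–Solomon codes is NP-hard, IEEE Trans. Inf. Theory **51**, 2249 (2005).
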